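# A Second-Moment Proof of the Regret Bound for Automated Ensemble Selection

Claude

*Autonomous unpublished manuscript*

***Abstract*—Automated Ensemble Selection (AES), due to Bai, Chen, Abdel-Mottaleb and Xu, learns which deep neural networks (DNNs) an edge server should run together. Its guarantee is a regret bound of order $T^{(2\alpha+D)/(3\alpha+D)}\log T$. We give an elementary proof of this rate for the same algorithm and parameters. The proof counts exploration slots and sums one variance recursion, with no exponential tail inequality, union bound or classification of ensembles. The original statement needs one clarification, because AES optimizes an accuracy score while its regret is written in terms of the fused prediction. We prove the bound for the score. We also prove it for the fused prediction, under any fusion rule, if score gaps control reward gaps or near-ties are rare. A three-DNN example shows that the bound for the fused prediction is false when no such condition is imposed.**

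***Index Terms*—Multi-armed bandit, regret analysis, DNN ensemble, second moment**

## I. Introduction

An edge server can improve inference by running several DNNs and fusing their outputs, but it can afford only a few of them at a time. Bai et al. [1] call the chosen subset an *EdgeCmte* and select it with a contextual combinatorial bandit algorithm, AES. The algorithm divides the context space into hypercubes. It explores until every DNN has been tested often enough on the current hypercubes, and otherwise maximizes an estimated score. Theorem 1 of [1] bounds its regret against an oracle that maximizes the true score. A proof has to address two issues.

1) *The sample sizes are random.* How often a DNN is tested depends on how well it did earlier, so the usual formula for the variance of an average does not apply. Existing analyses of such algorithms use exponential tail bounds and then account for the events on which the estimates fail.

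2) *The score is not the fused reward.* Two EdgeCmtes can have almost equal scores and very different fused accuracies. The statement in [1] does not say how the two quantities are related.

The first issue has a short resolution. AES exploits only when the relevant counters $C$ have reached a threshold $v$, so we may divide the accumulated noise by $\max\{C,v\}$ in place of $C$. This denominator never decreases. Each slot therefore adds at most its own variance to the second moment of the quotient, and the total is $O(1/v)$ however the samples were chosen. Our contributions are the following.

- We prove the rate of [1] from this observation. The only probabilistic tools are conditional expectation and the basic properties of the $L^2$ norm. The proof also shows that the logarithm can be removed by lowering the exploration threshold.
- We resolve the second issue. Read literally, with no relation between the score and the fused reward, the bound of [1] is false, so we do not prove that reading. We prove the bound for the score, and for the fused reward under either of two natural conditions.

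Section II discusses earlier proofs, and Section III fixes the model. Section IV states the algorithm and the theorem, Section V presents the counterexample, and Section VI concludes. The whole proof of the theorem is Appendix A.

## II. Related Work

### A. Regret Proofs for Forced Exploration

Uniform partitions with a control function for exploration were analyzed by Tekin and van der Schaar [2]. The method was carried over to subset selection in [3]–[5], and AES builds on [4]. These proofs split the regret into three parts: exploration, exploitation of suboptimal choices, and exploitation of near-optimal choices. In [5], for example, this involves the best, worst and central mean of each hypercube, a gap threshold to be tuned, and a sum of error probabilities over subsets. The proof in [1] is in a supplemental file that was not available to us, so our comparison is with this line of work.

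The shortest standard alternative we know is the clean-event argument [6]. It proves an exponential deviation bound, makes it uniform over the possible sample sizes, and treats success and failure separately. Table I compares the ingredients.

TABLE I: Ingredients of the proofs.

| Ingredient | Three-way split | Clean event | This paper |
|---|---|---|---|
| Count of exploration slots | yes | yes | yes |
| Classification of subsets by gap | yes | no | no |
| Union bound and failure events | yes | yes | no |
| Control of the noise | exponential tail bound | exponential tail bound | expanding a square |

Our count of exploration slots is the one used in [2]–[5], and the comparison between true and estimated maximizers is standard. Charging exploitation by its expected error also appears in the analysis of Epoch-Greedy [7].

### B. Moments of Adaptively Sampled Means

The computation in our Lemma 1 is classical in substance. It underlies the Hájek–Rényi inequality [8] and Chow's martingale extension [9], although we need neither maximal inequality. Shin et al. [10] bound the risk of bandit sample means under more general forms of adaptivity. Lin et al. [11] control the squared error on an event where the sample size is large, using dyadic blocks and Doob's inequality. Our contribution is to show that this one computation replaces all the probabilistic machinery in the regret proof.

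## III. System Models

### A. Tasks and Implementation Constraints

The available DNNs form the set $\mathcal M=\{1,\dots,M\}$. In slot $t=1,\dots,T$, a set $\mathcal X^t$ of $K^t$ tasks arrives, where $1\le K^t\le K$. The bound $K$ is called $K_{\max}$ in [1]. Task $k$ has an observed context $\omega_k^t\in[0,1]^D$.

The resource and deadline constraints define a family $\mathcal A^t$ of feasible nonempty EdgeCmtes. We use only that every single DNN is feasible. This is implicit in AES, since a DNN that could never be run would keep the algorithm in exploration forever.

The *arrivals* $(K^t,\{\omega_k^t\}_k,\mathcal A^t)_{t\ge1}$ form an arbitrary fixed sequence, as in [2], [3]. Exogenous random arrivals are covered by conditioning on the whole sequence.

### B. Accuracy and Utility

Let $a_{m,k}^t\in\{0,1\}$ indicate whether DNN $m$ is correct on task $k$ of slot $t$. Let $\mathcal H^t$ be the history generated by the outcomes of earlier slots and the algorithm's random choices through slot $t$. It determines the selected EdgeCmte $\mathcal S^t$. The expected accuracy $\mu_m$ satisfies

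$$\mathbb E[a_{m,k}^t\mid\mathcal H^t]=\mu_m(\omega_k^t).\tag{1}$$

Within a slot, the outcomes may be arbitrarily dependent across tasks and DNNs.

**Definition 1** (Hölder Condition)**.** The accuracies are Hölder with constants $L,\alpha>0$ if $|\mu_m(\omega)-\mu_m(\omega')|\le L\|\omega-\omega'\|^\alpha$ for all $m,\omega,\omega'$, in the Euclidean norm.

A fusion rule $\mathcal F$ combines the outputs of an EdgeCmte $\mathcal S$. The utility $U(\mathcal X^t,\mathcal S;\mathcal F)$ is the number of tasks whose fused prediction is correct. We write

$$r^t(\mathcal S)=\mathbb E[U(\mathcal X^t,\mathcal S;\mathcal F)\mid\mathcal H^t]\in[0,K].$$

## IV. Regret of Automated EdgeCmte Selection via Second Moments

### A. Oracle Solution

The oracle chooses an EdgeCmte $\mathcal S^{*,t}\in\mathcal A^t$ that maximizes the *score*

$$f^t(\mathcal S)=\frac1{K^t}\sum_{k=1}^{K^t}\sum_{m\in\mathcal S}\mu_m(\omega_k^t)+\kappa\,\Phi(\mathcal S,\mathcal X^t).\tag{2}$$

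The diversity term $\Phi$ vanishes on single DNNs. Following the simplification made in Theorem 1 of [1], we set it to a constant $\Phi^{\mathrm c}$ for $|\mathcal S|\ge2$, for both the oracle and AES. The *score gap* of a feasible $\mathcal S$ then satisfies

$$0\le\Delta^t(\mathcal S):=f^t(\mathcal S^{*,t})-f^t(\mathcal S)\le G:=M+|\kappa\Phi^{\mathrm c}|.$$

### B. Online Learning with AES

AES divides $[0,1]^D$ into $h^D$ hypercubes of side $1/h$. Let $\lambda_k^t$ be the one containing $\omega_k^t$. The counter $C_m^t(\lambda)$ is the number of tasks with context in $\lambda$ that DNN $m$ processed before slot $t$, and $\hat a_m^t(\lambda)$ is the fraction of them it answered correctly.

Given a control function $V$, DNN $m$ is *under-explored* in slot $t$ if $C_m^t(\lambda_k^t)<V(t)$ for some $k$.

*Exploitation:* If no DNN is under-explored, AES maximizes $\hat f^t$ over $\mathcal A^t$. Here $\hat f^t$ is (2) with $\hat a_m^t(\lambda_k^t)$ in place of $\mu_m(\omega_k^t)$.

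*Exploration:* Otherwise AES starts from the set of under-explored DNNs. If this set is feasible, AES may add further DNNs, by a rule that plays no role here. If it is infeasible, AES deletes random members until it becomes feasible.

No estimates exist in slot 1, and we allow any feasible choice there.

### C. Parameter Design and Performance Analysis

The regret in the score and the regret in the fused reward are

$$R_f(T)=\mathbb E\sum_{t=1}^T\Delta^t(\mathcal S^t),\qquad R(T)=\mathbb E\sum_{t=1}^T\big(r^t(\mathcal S^{*,t})-r^t(\mathcal S^t)\big).$$

The first measures the objective that AES and the oracle optimize. The second is the quantity displayed in [1].

**Definition 2** (Compatibility)**.** The score is *compatible* with the fused reward if one of the following holds for all $t$, with a constant $B$ independent of $t$ and $T$.

(a) *Score gaps control reward gaps:* $r^t(\mathcal S^{*,t})-r^t(\mathcal S)\le B\,\Delta^t(\mathcal S)$ for all $\mathcal S\in\mathcal A^t$.

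(b) *Near-ties are rare:* the margin $g^t=\min\{\Delta^t(\mathcal S):\mathcal S\in\mathcal A^t,\ \mathcal S\ne\mathcal S^{*,t}\}$ satisfies $\Pr(g^t\le x)\le Bx$ for all $x>0$. The probability is over the arrivals, and $\min\emptyset=\infty$.

Condition (a) holds whenever the expected reward is a nondecreasing $B$-Lipschitz function of the score. Condition (b) is the usual margin condition of nonparametric bandits [12], with exponent one. It places no restriction on the fusion rule, and it includes fixed arrivals whose margins are at least $1/B$.

**Theorem 1** (Regret Bound)**.** Suppose that the Hölder condition holds and that the diversity term is constant as above. Run AES with $V(t)=t^{\frac{2\alpha}{3\alpha+D}}\log t$ and $h=\lceil T^{\frac1{3\alpha+D}}\rceil$. Then

$$R_f(T)=O\big(T^{\frac{2\alpha+D}{3\alpha+D}}\log T\big).$$

The same bound holds for $R(T)$ whenever the score is compatible with the fused reward.

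*Proof.* See Appendix A. □

The proof gives the finite-time bound (6) for every $h$ and every nondecreasing $V$ with $V(2)>0$. It has two further consequences.

*Removing the logarithm:* With $V(t)=t^{2\alpha/(3\alpha+D)}$ and the same $h$, the bound becomes $O(T^{(2\alpha+D)/(3\alpha+D)})$. Earlier proofs use the logarithm in $V$ to make failure probabilities summable, and this proof has none.

*Nonconstant diversity:* Suppose AES also estimates the diversity from $\hat a$. If the score is bounded and Lipschitz in the accuracies, uniformly in $t$ and $\mathcal S$, then (4) holds with an extra constant factor. The rest of the proof is unchanged apart from constants.

## V. A Counterexample

Compatibility cannot simply be omitted from Theorem 1. This is so even for confidence averaging, one of the fusion rules considered in [1]. We allow AES any tie-breaking rule that depends on the contexts, the observed correctness indicators and independent randomness.

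**Proposition 1** (Linear Regret Without Compatibility)**.** There is a fixed instance with $M=3$, $K=D=\alpha=1$, Hölder accuracies, constant diversity and confidence averaging, in which the oracle's choice is unique in every slot and AES has $R(T)\ge T/24$ for infinitely many $T$.

*Proof.* See Appendix B. □

In this instance the three DNNs have nearly equal accuracies, but only one of them lowers its confidence when it is wrong. Fusion benefits from that DNN, and the counters of AES cannot identify it.

## VI. Conclusions

The regret rate of AES follows from counting exploration slots and bounding one second moment. The exploration threshold supplies the lower bound on the denominator that makes this calculation work. The rate holds for the selection score and transfers to the fused prediction under compatibility. Without a condition of that kind, the fused regret can be linear.

## Appendix A: Proof of Theorem 1

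Let $Z_m^t(\lambda)$ be the sum of the errors $a_{m,k}^s-\mu_m(\omega_k^s)$ over the tasks counted by $C_m^t(\lambda)$.

**Lemma 1.** For any fixed $m,\lambda,t$ and $v>0$,

$$\mathbb E\left[\left(\frac{Z_m^t(\lambda)}{\max\{C_m^t(\lambda),v\}}\right)^{2}\right]\le\frac{2K}{v}.$$

*Proof.* Omit $m$ and $\lambda$, and put $Y^s=Z^s/\max\{C^s,v\}$, so that $Y^1=0$. The number $n_s=C^{s+1}-C^s\le K$ of new samples is determined by $\mathcal H^s$. The increment $Z^{s+1}-Z^s$ has conditional mean zero by (1), and its square is at most $n_s^2\le Kn_s$. Since $C^{s+1}\ge C^s$,

$$\mathbb E[(Y^{s+1})^2\mid\mathcal H^s]\le\frac{(Z^s)^2+Kn_s}{\max\{C^{s+1},v\}^2}\le(Y^s)^2+K\int_{C^s}^{C^{s+1}}\frac{dx}{\max\{x,v\}^2}.$$

Take expectations and sum over $s<t$. On every sample path the integrals add up to at most $\int_0^\infty\max\{x,v\}^{-2}\,dx=2/v$. □

*1) Exploration.* Every exploration slot runs an under-explored DNN, because the deletions stop at a single DNN at the latest. The slot therefore increases a counter whose value is below $V(t)\le V(T)$. Each of the $Mh^D$ counters can be increased in this way at most $\lceil V(T)\rceil$ times. Hence slot 1 and the exploration slots together number at most

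$$N:=1+Mh^D\lceil V(T)\rceil.\tag{3}$$

*2) Exploitation.* Fix $t\ge2$, and let $I^t$ indicate that slot $t$ is an exploitation slot. When $I^t=1$ we have $\hat f^t(\mathcal S^t)\ge\hat f^t(\mathcal S^{*,t})$. The diversity term cancels in $f^t-\hat f^t$, so

$$\begin{aligned}\Delta^t(\mathcal S^t)&\le(f^t-\hat f^t)(\mathcal S^{*,t})-(f^t-\hat f^t)(\mathcal S^t)\\&\le\frac1{K^t}\sum_{k=1}^{K^t}\sum_{m\in\mathcal M}\big|\hat a_m^t(\lambda_k^t)-\mu_m(\omega_k^t)\big|.\end{aligned}\tag{4}$$

The estimate $\hat a_m^t(\lambda_k^t)$ equals $Z_m^t(\lambda_k^t)/C_m^t(\lambda_k^t)$ plus an average of values of $\mu_m$ on $\lambda_k^t$. This hypercube has diameter $\sqrt D/h$, and its counter is at least $V(t)>0$ when $I^t=1$. Thus

$$I^t\big|\hat a_m^t(\lambda_k^t)-\mu_m(\omega_k^t)\big|\le L\Big(\frac{\sqrt D}{h}\Big)^{\alpha}+\frac{|Z_m^t(\lambda_k^t)|}{\max\{C_m^t(\lambda_k^t),V(t)\}}.$$

The hypercube $\lambda_k^t$ is fixed by the arrivals, so Lemma 1 applies with $v=V(t)$. Writing $\|X\|_2=(\mathbb E X^2)^{1/2}$ and using the triangle inequality in (4), we obtain

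$$\mathbb E[I^t\Delta^t(\mathcal S^t)]\le\|I^t\Delta^t(\mathcal S^t)\|_2\le\varepsilon_t:=M\Big(LD^{\alpha/2}h^{-\alpha}+\sqrt{2K/V(t)}\Big).\tag{5}$$

*3) Summation.* By (3) and (5),

$$R_f(T)\le GN+\sum_{t=2}^T\varepsilon_t.\tag{6}$$

Put $z=\alpha/(3\alpha+D)$. The parameters of the theorem satisfy $V(t)=t^{2z}\log t$, $h^D\le2^DT^{1-3z}$ and $h^{-\alpha}\le T^{-z}$. So $N=O(T^{1-z}\log T)$. Also $\varepsilon_t=O(t^{-z})$ for $2\le t\le T$, which gives $\sum_t\varepsilon_t=O(T^{1-z})$. Since $1-z=(2\alpha+D)/(3\alpha+D)$, this proves the bound on $R_f(T)$.

*4) Fused reward.* Under condition (a), $R(T)\le B\,R_f(T)$.

Under condition (b), a slot costs at most $K$, and it costs nothing unless $\mathcal S^t\ne\mathcal S^{*,t}$. In that case $\Delta^t(\mathcal S^t)\ge g^t$. Given the arrivals, (5) therefore bounds the probability that $I^t=1$ and $\mathcal S^t\ne\mathcal S^{*,t}$ by $\min\{1,(\varepsilon_t/g^t)^2\}$. Averaging over the arrivals gives

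$$\mathbb E\min\{1,(\varepsilon_t/g^t)^2\}=\int_0^1\Pr\big(g^t\le\varepsilon_t/\sqrt u\big)\,du\le2B\varepsilon_t.$$

Hence $R(T)\le KN+2KB\sum_{t=2}^T\varepsilon_t$, which has the same order as (6). □

## Appendix B: Proof of Proposition 1

Let one task arrive per slot, with context $\omega^t=4^{-t}$. Let the feasible EdgeCmtes be those with one or two of the three DNNs, and take $\kappa\Phi^{\mathrm c}\ge0$.

First consider a reference run of AES in which all correctness indicators are independent fair bits. Every slot omits a DNN. So for each $T$, some DNN is omitted in at least $T/3$ slots in expectation. One DNN has this property for infinitely many $T$. Call it DNN 1, call the others 2 and 3, and consider only these horizons.

In the actual instance, set

$$\mu_1=\mu_2=\tfrac12,\qquad\mu_3(\omega)=\tfrac12(1-\omega).$$

The Hölder condition holds with $L=1/2$ and $\alpha=1$, and the oracle's unique choice is always $\{1,2\}$. Labels are fair bits, and all labels and correctness indicators are mutually independent. Each DNN assigns the following confidence to the true label, and the remainder to the other label.

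| | DNN 1 | DNN 2 | DNN 3 |
|---|---|---|---|
| When correct | 0.9 | 0.8 | 0.7 |
| When wrong | 0.4 | 0.2 | 0.3 |

The fused prediction is correct exactly when the members' average confidence in the true label exceeds $1/2$. A pair containing DNN 1 is therefore correct exactly when at least one member is, while $\{2,3\}$ is correct exactly when DNN 2 is. It follows that the oracle earns $3/4$ per slot, no EdgeCmte earns more, and every EdgeCmte that omits DNN 1 earns at most $1/2$.

Couple the two runs by giving AES the same random choices and generating the correctness indicators from the same uniform variables. The probability that any indicator differs is at most $\sum_{t\ge1}4^{-t}/2=1/6$. If none differs, the two runs select the same EdgeCmtes. The actual run thus omits DNN 1 in at least $T/3-T/6=T/6$ slots in expectation. Each such slot costs at least $1/4$ and no slot has negative cost, so $R(T)\ge T/24$. □
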